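\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\rank}{rank}

\title{Clearing and pricing markets with singleton and swap orders\\
in logarithmic time\\[1ex]
\large A split-and-merge algorithm for hierarchical linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies auctions in which an order buys a contract, sells a
contract, or swaps one contract for another. The exchange has to maximize the
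surplus, break ties by executed volume, and publish equilibrium prices.
M\"uller et al.\ reduced this task, for any unimodular constraint matrix, to
one weighted linear program with a variable for each of the $n$ orders. We show
that almost none of the orders need to be inspected. If they are stored in $k$
sorted books, an optimal basis of the hierarchical problem, together with its
prices, is obtained from $O(k\log(2n/k))$ linear programs with at most $12k^2$
variables each. This holds for every real matrix and all real objectives. An
auction with $m$ contracts can therefore be cleared and priced exactly in
$m^{O(1)}\log n$ operations, however large the prices and quantities are. The
dependence on $n$ is optimal. If the orders arrive unsorted and the limit prices
fit into a machine word, $O(n)+m^{O(1)}$ operations suffice. The method replaces
blocks of consecutive orders by three orders each, splits the blocks that
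straddle the resulting prices, and merges neighboring blocks at regular
intervals.
\end{abstract}

\section{Introduction}

A futures exchange starts the trading day with an auction. Besides single
contracts it lists combinations, which exchange one contract for another. These
products link the order books, so consistent prices require that all books be
cleared together. \citet{mueller} formulated this task as a min cost flow
problem with two ranked objectives, surplus and volume.

Such markets have few products and many orders. The exchange also keeps each
book sorted by price priority. With a single product, one would therefore locate
the clearing price by binary search. With linked products, the searches depend
on each other: whether an order is executed depends on prices that are still
unknown in the other books. We show that the searches can nevertheless be carried
out together, in a number of steps that is logarithmic in the number of orders
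and polynomial in the number of books.

Throughout, $n$ is the number of orders and $m$ the number of contracts. The
number of books is $k$, where the buy side and the sell side of a product count
separately. Logarithms are to base two.

\subsection{Related work}

Our starting point is the weighted objective theorem of
\citet[Theorem~1]{mueller}, which goes back to M\"uller's thesis. Let $A$ be
unimodular of full row rank $m$, let $c$ be integral, and let
$G>(m+1)\max_i|d_i|$. The theorem says that an optimal basis $B$ of
$\max\{(Gc+d)\tp x\mid Ax=b,\ 0\le x\le u\}$ yields a solution that maximizes
first $c\tp x$ and then $d\tp x$, and that $c_B\tp A_B^{-1}$ is an optimal price
vector for $c$. The bound on $G$ is sharp. The cost of the method is that of a
linear program with $n$ variables.

For the auction this program is a flow problem with many parallel arcs, or
equivalently one with piecewise linear convex costs. Building on \citet{orlin},
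\citet{pinto} gave a strongly polynomial algorithm for such problems, which takes
$O(n\log n\,(k+m\log n))$ operations here. For integer data of magnitude at most
$W$, the almost-linear bound of \citet{chen} was recently improved by
\citet{wice} to $n\log^{O(1)}(n+W)$ expected time. For a fixed number of
equations, multidimensional search gives linear time, with a factor at least
exponential in $m$ \citep{zemel,megiddotamir}. \citet{garg} give a linear time
algorithm for volume maximizing uniform price auctions with one product.

Scaling algorithms for separable convex costs only evaluate the cost functions
and so need not read all orders \citep{hochbaum,amo,aho}. With one binary search
per evaluation they take $k^{O(1)}\log(nW)\log n$ operations on sorted books.
This bound depends on the size of the numbers and is at least quadratic in
$\log n$. In a different market model, \citet{speedex} use binary search in the
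books to accelerate an approximate price computation. Logarithmic bounds that do
not depend on the numbers are known for special ways of coupling the searches.
Examples are selection from sorted columns \citep{frederickson} and certain fixed
point problems for two or three monotone functions \citep{kirkpatrick}. We know
of no earlier bound of this kind for general networks or general linear
constraints.

Several of our tools have predecessors. Aggregating variables and refining the
aggregation is an established technique \citep{zipkin,park}. Our comparison of
two equilibria is the monotonicity argument familiar from \citet{minty}. The way
we measure progress follows \citet{clarkson}, whose algorithms find in every
round a small set that contains an element of an unknown optimal basis. Our merge
step plays the role of his reweighting, and one proof in
Section~\ref{sec:unsorted} adapts his recursion. Search steps that may later be
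revoked appear in \citet{kirkpatrick}.

\subsection{Contribution}

We obtain the conclusion of the weighted objective theorem without setting up
the program with $n$ variables. Theorem~\ref{thm:main} finds an optimal basis of
the hierarchical problem, and its prices, from $O(k\log(2n/k))$ linear programs
whose number of variables is bounded independently of $n$. This has three
consequences.

First, the auction is solved deterministically from stored books in
\[
O\bigl(k^4\log^2(2k)\,\log(2n/k)\bigr)
\]
operations, where $k\le m(m+1)$. Compared with the strongly polynomial bound of
Pinto and Shamir, the dependence on $n$ improves exponentially. Compared with
scaling, the factor $\log(nW)$ disappears. The dependence on $n$ cannot be
improved further, because even a randomized algorithm must access the books
$\Omega(k\log(2n/k))$ times.

Second, the reduction needs neither a unimodular matrix nor an integral
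objective. It gives $k^{O(1)}\log n$ operations for all unimodular matrices and
also for swaps of divisible goods in arbitrary ratios.

Third, the auction can be solved from unsorted orders in $O(n+k^4\log^3(2k))$
operations if the limit prices fit into a machine word. The constant in front of
$n$ does not depend on the number of contracts. Without the assumption on the
limit prices, the bound is $O(n\log(2k))+k^{O(1)}$.

These gains concern deep books. Our bound is below that of Pinto and Shamir once
$n$ exceeds $k^3$ by logarithmic factors, and scaling remains preferable when $k$
is large and the numbers are small. We report no computational experiments.

\section{The futures opening auction}

Let $A\in\R^{m\times n}$, $b\in\R^m$ and $c,d,u\in\R^n$ with $u>0$. We call these
data a \emph{market} and the column indices \emph{orders}. Order $i$ trades the
bundle given by column $i$ of $A$ at most $u_i$ times and is willing to pay $c_i$
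per unit. Like \citet{mueller}, we assume that redundant equations have been
removed, so that $\rank(A)=m\ge1$. The surplus is maximized by
\begin{equation}\tag{LP}\label{LP}
\max\ c\tp x\quad\text{s.t.}\quad Ax=b\quad[\pi],\qquad 0\le x\le u .
\end{equation}
A vector $\pi$ is called dual optimal if it is the part of an optimal dual
solution that belongs to the equations. The \emph{hierarchical problem} is
\begin{equation}\tag{HP}\label{HP}
\max\ d\tp x\quad\text{s.t.}\quad x\text{ is optimal and $\pi$ is dual optimal
for \eqref{LP}}.
\end{equation}

\begin{definition}
A \emph{futures opening auction} is a market with $b=0$, $d=(1,\dots,1)\tp$ and
integral $c$ and $u$, in which every column is a unit vector (buy), a negative
unit vector (sell), or the difference of two distinct unit vectors (swap).
\end{definition}

In this case $A$ is the incidence matrix of a directed graph on the contracts
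and a cash node, with the row of the cash node deleted. The integral optimal
solutions of \eqref{HP} are the outcomes that the exchange seeks
\citep[Section~4]{mueller}.

We handle both objectives at once. The \emph{value} of order $i$ is the row
vector $w_i=(c_i,d_i)$, and $\preceq$ is the lexicographic order on $\R^2$. This
order is total, and it is compatible with addition and with multiplication by
positive reals. We write $A_i$ for column $i$ of $A$.

\begin{definition}
An \emph{equilibrium} consists of a feasible point $x$ of \eqref{LP} and a matrix
$\Pi=(\pi,\sigma)\in\R^{m\times2}$ such that every order $i$ satisfies the
\emph{price conditions}
\begin{equation}\label{price}
x_i>0\ \Rightarrow\ w_i\succeq A_i\tp\Pi,
\qquad\qquad
x_i<u_i\ \Rightarrow\ w_i\preceq A_i\tp\Pi .
\end{equation}
\end{definition}

The next statement is standard lexicographic duality \citep{isermann}. The
construction in its proof is the reduced cost method of
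\citet[Algorithm~3]{mueller}.

\begin{proposition}\label{prop:eq}
If $(x,\Pi)$ is an equilibrium, then $(x,\pi)$ is optimal for \eqref{HP}. Every
feasible market has an equilibrium. One is obtained from primal and dual optimal
solutions of two programs of the form \eqref{LP} whose matrices are column
submatrices of $A$.
\end{proposition}

\begin{proof}
Let $(x,\Pi)$ be an equilibrium and let $x'$ be feasible. Since $A(x-x')=0$,
\[
\sum_i (x_i-x_i')\,w_i=\sum_i (x_i-x_i')\,(w_i-A_i\tp\Pi)\succeq0,
\]
because each term on the right is nonnegative by \eqref{price}. Thus $x$
maximizes $(c\tp x,d\tp x)$ lexicographically. The first components of
\eqref{price} give the complementary slackness conditions of \eqref{LP}, so $\pi$
is dual optimal.

For the existence, take a dual optimal $\pi$. Fix $x_i=u_i$ if $c_i>A_i\tp\pi$ and
$x_i=0$ if $c_i<A_i\tp\pi$. The feasible points that remain form the optimal face
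of \eqref{LP}. Maximize $d\tp x$ over the free variables and let $\sigma$ be dual
optimal for this second program. (If no variable is free, take $\sigma=0$.) The
fixed orders satisfy \eqref{price} by their first components. For the free orders
the first components agree, and \eqref{price} is complementary slackness for the
second program.
\end{proof}

\section{Modeling order books as trees}\label{sec:trees}

\begin{definition}
The orders are partitioned into nonempty \emph{books} $I_1,\dots,I_k$ such that
all orders in $I_e$ have the same column $a_e$. Within a book, the orders are
numbered consecutively by nonincreasing value, with ties broken in a fixed way.
A \emph{block} is a nonempty set $C=\{f,\dots,l\}$ of consecutive orders of one
book. Its \emph{record} consists of the number of its orders, their total
quantity, and the orders $f$ and $l$ with their values and quantities.
\end{definition}

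The rank assumption gives $m\le k$. An auction needs one book for each ordered
pair of nodes that occurs, so there we take $k\le m(m+1)$. The numbering is the
usual price priority, since $c_i$ is the negative limit price for a sell order.
For a pair $(x,\Pi)$ we write
\[
z_e=\sum_{i\in I_e}x_i\in\R\qquad\text{and}\qquad y_e=a_e\tp\Pi\in\R^2
\]
for the executed quantity and the price of book $e$. For $i\in I_e$, the
cumulative quantity is $U_i=\sum_{j\in I_e,\,j\le i}u_j$.

\begin{definition}
A \emph{tree} for a block is a rooted tree in which every inner node has two
children and whose leaves, from left to right, are the orders of the block. Each
node holds the record of the block formed by the leaves below it. The books are
\emph{stored with total height $H$} if a tree is given for each book and the
heights of these trees sum to $H$.
\end{definition}

\begin{example}\label{ex:storage}
Suppose that each book is a sorted array with cumulative quantities. Then every
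record is available in constant time, and repeated halving defines a tree of
height $\lceil\log|I_e|\rceil$. Concavity of the logarithm gives
\[
H\le k\log(2n/k).
\]
Alternatively, each book can be a balanced search tree. The record of a node is
computed from those of its children in constant time. Hence an order can be
inserted or cancelled in $O(\log n)$ operations, and $H=O(k\log(2n/k))$ at all
times.
\end{example}

An \emph{operation} is an arithmetic operation, a comparison or a memory access.
The columns $a_1,\dots,a_k$ are given once, and each order refers to its column
by the index of its book.

\section{Derivation of a split-and-merge algorithm}

The algorithm maintains a partition of each book into blocks and clears a small
market built from their records. We first define this market and determine what
its equilibria reveal. We then bound the number of refinements, and finally
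recover a basis.

\subsection{Replacing a block by three orders}

\begin{definition}
Let each book be partitioned into blocks. The \emph{coarse market} keeps the first
and the last order of every block. In each block $C=\{f,\dots,l\}\subseteq I_e$
with $|C|\ge3$, it replaces the \emph{inner} orders $f+1,\dots,l-1$ by one
\emph{proxy} order with
\[
\text{column } a_e,\qquad
\text{quantity } u_{f+1}+\dots+u_{l-1},\qquad
\text{value } \tfrac12(w_f+w_l).
\]
Given an equilibrium of the coarse market, the block $C$ is \emph{open} if
$|C|\ge3$ and
\[
w_f\succ y_e\succ w_l .
\]
\end{definition}

Since the books are sorted, each of them has at most one open block. Every book
has the same total quantity in both markets, so the coarse market is feasible
exactly when the original one is. We \emph{expand} a coarse solution by assigning
the executed quantity of each proxy to its inner orders, filling them one after
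another. This preserves every $z_e$ and therefore gives a feasible point $x$ of
\eqref{LP}. The sequence in which the inner orders are filled does not affect the
correctness of any statement below.

\begin{proposition}[\textbf{Books without an open block}]\label{prop:closed}
Consider an equilibrium of the coarse market with prices $\Pi$ and expansion $x$.
If book $e$ has no open block, then $(x,\Pi)$ satisfies \eqref{price} for all
$i\in I_e$. In particular, if no block is open, then $(x,\Pi)$ is an equilibrium
of the original market.
\end{proposition}

\begin{proof}
Only inner orders need to be checked. Let $C=\{f,\dots,l\}$ be a block of book
$e$ with $|C|\ge3$. If $w_f=w_l=y_e$, all orders of $C$ have value $y_e$ and
satisfy \eqref{price}. Assume that this is not the case. As $C$ is not open, we
have $y_e\succeq w_f$ or $y_e\preceq w_l$.

If $y_e\succeq w_f$, then $y_e\succ\frac12(w_f+w_l)$, so the proxy is not executed.
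Each inner order has $x_i=0$ and $w_i\preceq y_e$. If $y_e\preceq w_l$, then
$y_e\prec\frac12(w_f+w_l)$, so the proxy is executed completely. Each inner order
has $x_i=u_i$ and $w_i\succeq y_e$. In both cases \eqref{price} holds.
\end{proof}

For the analysis, fix an equilibrium $(x^*,\Pi^*)$ of the original market, with
book quantities $z_e^*$ and book prices $y_e^*$. The \emph{marginal order} $t_e$ is
the first order $t\in I_e$ with $U_t\ge z_e^*$. The coarse prices may be far from
$\Pi^*$, and an open block may be far from the marginal order of its book.
However, this cannot happen to all open blocks at once. The proof requires no
uniqueness or nondegeneracy assumption.

\begin{proposition}[\textbf{One open block is right}]\label{prop:hit}
If an equilibrium of the coarse market has an open block, then at least one of
its open blocks contains a marginal order.
\end{proposition}

\begin{proof}
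Let $x$ be the expansion and let $\Pi$ be the coarse prices. From
$\sum_e z_ea_e=b=\sum_e z_e^*a_e$ we obtain
\begin{equation}\label{orth}
\sum_{e=1}^k(z_e-z_e^*)(y_e-y_e^*)
=\Bigl(\sum_{e=1}^k(z_e-z_e^*)\,a_e\Bigr)\tp(\Pi-\Pi^*)=0 .
\end{equation}

Let $e$ be a book without an open block. By Proposition~\ref{prop:closed}, both
$(x,\Pi)$ and $(x^*,\Pi^*)$ satisfy \eqref{price} on $I_e$. If $x_i>x_i^*$, then
$x_i>0$ and $x_i^*<u_i$, and so $y_e\preceq w_i\preceq y_e^*$. Likewise $x_i<x_i^*$
implies $y_e\succeq y_e^*$. Thus $(x_i-x_i^*)(y_e-y_e^*)\preceq0$ for all $i\in I_e$.
Summing over $i$ shows that the term of book $e$ in \eqref{orth} is $\preceq0$.

Now let $e$ be a book with an open block $C=\{f,\dots,l\}$, and suppose that
$t_e\notin C$. The coarse orders of this book up to and including $f$ have values
$\succeq w_f\succ y_e$, so they are executed completely. Those from $l$ onwards
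have values $\preceq w_l\prec y_e$, so they are not executed. Hence
\[
U_f\le z_e\le U_l-u_l .
\]
\begin{itemize}
\item If $t_e<f$, then $z_e^*\le U_{t_e}<U_f\le z_e$. Because $z_e^*<U_f$, some order
$i\le f$ of the book has $x_i^*<u_i$. Therefore
$y_e^*\succeq w_i\succeq w_f\succ y_e$.
\item If $t_e>l$, then $z_e^*>U_l>z_e$. Because $z_e^*>U_l$, some order $i>l$ of the
book has $x_i^*>0$. Therefore $y_e^*\preceq w_i\preceq w_l\prec y_e$.
\end{itemize}
In both cases the term of book $e$ is $\prec0$. If no open block contained a
marginal order, the sum in \eqref{orth} would thus be $\prec0$, a contradiction.
\end{proof}

\subsection{Combining splits and merges}

Suppose that every open block is replaced by the two children of its root. By
Proposition~\ref{prop:hit}, some marginal order then moves one level closer to
the root of its block. We do not know which one, and the other splits may be
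useless. If they were allowed to accumulate, the coarse market would grow with
$n$. Algorithm~\ref{alg} prevents this by merging neighboring blocks, whatever
their contents. It merges so rarely that at most half of the progress is lost.

\begin{algorithm}[ht]
\caption{Split and merge}\label{alg}
\begin{algorithmic}
\STATE Let each book be a single block, with its stored tree.
\FOR{$r=1,2,\dots$}
\STATE Compute an equilibrium of the coarse market by
Proposition~\ref{prop:eq}. If this market is infeasible, report infeasibility and
stop.
\STATE If no block is open, return the partition and the equilibrium.
\STATE \emph{Split:} replace each open block by the blocks of the two children of
its root, with their subtrees.
\IF{$r$ is a multiple of $2k$}
\STATE \emph{Merge:} in each book, join the first block with the second, the third
with the fourth, and so on. Each pair gets a new root whose children are the two
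old roots.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A last block without a partner stays as it is. The new roots are kept in working
memory, so the stored trees are never changed.

\begin{proposition}[\textbf{Number of rounds}]\label{prop:rounds}
Algorithm~\ref{alg} stops after at most $2H+1$ rounds. Each book has at most $4k$
blocks at any time, so each coarse market has at most $12k^2$ orders.
\end{proposition}

\begin{proof}
Infeasibility is detected in the first round, so let the market be feasible. Let
$\Phi$ be the sum, over all books $e$, of the depth of $t_e$ in the tree of its
current block. Initially $\Phi\le H$. Splitting a block lowers $\Phi$ by one if the
block contains a marginal order and leaves $\Phi$ unchanged otherwise. By
Proposition~\ref{prop:hit}, every split step therefore lowers $\Phi$ by at least
one. A merge step raises each of the $k$ depths by at most one. After $R$ rounds
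in which the algorithm has not stopped,
\[
0\le\Phi\le H-R+k\Bigl\lfloor\frac{R}{2k}\Bigr\rfloor\le H-\frac R2 .
\]
Hence $R\le2H$.

A book gains at most one block per round. If it has at most $2k$ blocks at the
start or after a merge step, it has at most $4k$ blocks before the next merge
step and again at most $2k$ after it. Each block contributes at most three coarse
orders.
\end{proof}

\subsection{Market clearing prices and optimal bases}

Algorithm~\ref{alg} accepts any equilibrium of the coarse market, so its
subroutine need not return extreme points. A basis can be recovered once, at the
end. We use the usual procedure \citep{megiddo} and check that it opens no block.

\begin{proposition}[\textbf{Recovering a basis}]\label{prop:basis}
Suppose that a coarse market with $O(k^2)$ orders has a given equilibrium without
open blocks. With $O(k^4)$ operations it can be changed into such an equilibrium
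whose prices $\Pi$ and expansion $x$ have the following property. There is a set
$B$ of $m$ original orders such that $A_B$ is nonsingular,
\[
x_i\in\{0,u_i\}\ \text{ for } i\notin B,
\qquad\text{and}\qquad
w_i=A_i\tp\Pi\ \text{ for } i\in B .
\]
\end{proposition}

\begin{proof}
Call a coarse order \emph{tight} if its value equals the price of its book, and
\emph{partial} if its execution lies strictly between its bounds. Partial orders
are tight by \eqref{price}.

While the columns of the partial orders are linearly dependent, change their
executions along a dependency until one of them reaches a bound. This preserves
feasibility and \eqref{price}. Treating pairs from the same book first leaves at
most $k$ partial orders after $O(k^2)$ operations. At most $k$ further steps
follow, and each takes $O(k^3)$ operations by Gaussian elimination.

Next, while the columns of the tight orders do not span $\R^m$, choose a vector
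$v\ne0$ orthogonal to all of them. Since $\rank(A)=m$, some book has
$a_e\tp v\neq0$. For each coarse order $j$ of such a book $e$, let
\[
\theta_j=\frac{w_j-y_e}{a_e\tp v}\in\R^2\setminus\{0\}.
\]
Let $\theta$ be one of these vectors for which $\max\{\theta_j,-\theta_j\}$ is
smallest, where all comparisons are lexicographic. Replace $\Pi$ by $\Pi+v\theta$.
For the orders just considered, $w_j-y_e$ becomes $(a_e\tp v)(\theta_j-\theta)$,
which has the old sign or is zero. For all other coarse orders the difference
does not change. Thus every valid inequality $w_j\succeq y_e$ or $w_j\preceq y_e$
remains valid. This preserves \eqref{price}. It also opens no block, because the
first and last order of each block are coarse orders. Tight orders stay tight,
and an order whose column lies outside their span becomes tight. So there are at
most $m$ such steps, each with $O(k^3)$ operations.

Finally, extend the partial orders by tight orders to $m$ coarse orders with
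linearly independent columns. If a proxy is among them, then its block has
$w_f=w_l=y_e$, because in the other cases of the proof of
Proposition~\ref{prop:closed} the proxy is not tight. All its inner orders
therefore have value $y_e$. At most one of them is partially executed in the
expansion. Replace the proxy by this order, or by any of its inner orders if there
is none. The resulting set $B$ has the stated property.
\end{proof}

Writing down $x$ entry by entry would take $n$ steps. We return it in
\emph{compact form}: a list of $O(k^2)$ intervals of orders, each marked as
completely executed or not executed, together with at most $m$ partially executed
orders and their amounts. We can now state the main result.

\begin{theorem}[\textbf{Split-and-merge theorem}]\label{thm:main}
Let $A\in\R^{m\times n}$ with $\rank(A)=m\ge1$, let $b\in\R^m$, and let
$c,d,u\in\R^n$ with $u>0$. Suppose that the orders form $k$ books, stored with total
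height $H$. A deterministic algorithm either detects that \eqref{LP} is
infeasible, or returns a basis $B$ and an associated basic solution $x$ in compact
form such that $(x,\pi)$ with
\[
\pi\tp=c_B\tp A_B^{-1}
\]
is optimal for \eqref{HP}. The algorithm
\begin{enumerate}
\item computes primal and dual optimal solutions of at most $4H+2$ programs of the
form \eqref{LP}, each with at most $12k^2$ variables whose columns are among
$a_1,\dots,a_k$,
\item reads $O(kH+k)$ stored records, and
\item performs $O(k^2H+k^4)$ further operations.
\end{enumerate}
For sorted arrays with cumulative quantities, $H\le k\log(2n/k)$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} and apply Proposition~\ref{prop:basis} to its output. By
Proposition~\ref{prop:closed} the expansion is an equilibrium, so by
Proposition~\ref{prop:eq} it is optimal for \eqref{HP}. The first components of
the equations $w_i=A_i\tp\Pi$, $i\in B$, give the formula for $\pi$.

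There are at most $2H+1$ rounds by Proposition~\ref{prop:rounds}. Each round
solves at most two programs of the stated size and reads at most $2k$ new records.
It needs $O(k^2)$ operations to list the coarse orders, compute the book prices,
and update the partition. The $k$ roots are read at the start.

At the end, each book has at most one proxy that must be replaced by an inner
order in $B$. The cumulative quantity in front of this proxy is known from the
records of the blocks. We find the inner order by descending the stored tree of
the book according to cumulative quantity. All these descents together read
$O(H+k)$ records. The compact form can then be read off the partition.
\end{proof}

\section{Running times}

We now combine Theorem~\ref{thm:main} with known algorithms for the small
programs. Table~\ref{tab} compares the resulting bounds for the auction with
earlier ones.

\begin{table}[ht]
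\centering
\caption{Bounds for the futures opening auction. Prices and quantities have
magnitude at most $W$.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Method & Input & Operations\\
\hline
\citet{pinto} & list of orders & $O(n\log n\,(k+m\log n))$\\
\citet{wice}, randomized & list of orders & $n\log^{O(1)}(n+W)$\\
Theorem~\ref{thm:unsorted}(a) & list of orders & $O(n\log(2k))+k^{O(1)}$\\
Theorem~\ref{thm:unsorted}(b) & list, word-size prices & $O(n+k^4\log^3(2k))$\\
\hline
Convex cost scaling & stored books & $k^{O(1)}\log(nW)\log n$\\
Corollary~\ref{cor}(a) & stored books & $O(k^4\log^2(2k)\log(2n/k))$\\
Lower bound, Proposition~\ref{prop:lower} & stored books & $\Omega(k\log(2n/k))$\\
\hline
\end{tabular}
\end{table}

\subsection{Stored books}

\begin{corollary}\label{cor}
Let the books be stored as in Example~\ref{ex:storage}. The output of
Theorem~\ref{thm:main} can be computed deterministically within the following
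bounds.
\begin{enumerate}
\item[(a)] For a futures opening auction, $O(k^4\log^2(2k)\log(2n/k))$ operations
suffice. The execution and the prices are integral.
\item[(b)] If $A$ is unimodular, $k^{O(1)}\log(2n)$ operations suffice. If different
books have different columns, this is $(2m)^{O(1)}\log(2n)$.
\item[(c)] If each column of $A$ has at most two nonzero entries,
$k^{O(1)}\log(2n)$ operations suffice.
\item[(d)] If all data are integers of at most $L$ bits, the time is polynomial in
$k$, $L$ and $\log n$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} we have to solve $O(k\log(2n/k))$ small programs.

(a) Each of them is a min cost flow problem with $m+1$ nodes, at most $k$ arcs,
and piecewise linear convex costs with $M\le12k^2$ segments in total. The
algorithm of \citet{pinto} solves it in $O(M\log M\,(k+m\log M))$ operations,
which is $O(k^3\log^2(2k))$. The Bellman--Ford algorithm on the residual network
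gives a dual solution in $O(k^3)$ operations. The final solution is basic and $A$
is totally unimodular, so $x$ and $\pi$ are integral.

(b) Multiplying the equations by the inverse of a basis matrix makes $A$ totally
unimodular. This only requires work on $b$ and $a_1,\dots,a_k$. The algorithm of
\citet{tardos} solves a linear program in a number of operations that is
polynomial in the encoding length of its matrix alone. We apply it to each small
program and its dual. Moreover, a totally unimodular matrix with $m$ rows has at
most $m^2+m+1$ distinct columns \citep{heller}.

(c) \citet{dadush} give a strongly polynomial algorithm for linear programs with
at most two nonzero entries per row or per column. To remove the upper bound on a
variable $x_j$ with entries $\alpha$ and $\beta$, add the equation $x_j+x_j'=u_j$
with $x_j'\ge0$ and replace the term $\beta x_j$ by $\beta(u_j-x_j')$. Both columns
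then have at most two nonzero entries. Given a primal optimal solution, the
complementary slackness conditions for $\pi$ have two variables per inequality,
so the same algorithm finds a dual solution.

(d) The numbers in the small programs have $O(L+\log n)$ bits. Any polynomial
algorithm for linear programming gives the claim.
\end{proof}

Only the partition is passed from one round to the next, so the size of the
numbers does not grow with the number of rounds. With balanced search trees, the
bound in (a) also covers inserting or cancelling an order and then recomputing the
exact outcome of the auction.

\begin{remark}
An exchange may require time priority among orders of equal value. To achieve it,
break ties by arrival time and refill each book from the top with its total $z_e$.
This only moves quantity between orders of value $y_e$, so the result is again an
equilibrium, although it need not be basic. In an auction it remains integral.
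\end{remark}

\subsection{Unsorted orders}\label{sec:unsorted}

If the books have not been built, every order has to be read. It is still
unnecessary to sort the orders completely.

\begin{theorem}[\textbf{Clearing without sorting}]\label{thm:unsorted}
Let the orders be given as an unsorted list, each with the index of its book. The
output of Theorem~\ref{thm:main}, with $x$ written out in full, can be computed
deterministically
\begin{enumerate}
\item[(a)] with $O(n\log(2k))+k^{O(1)}$ operations in cases (a)--(c) of
Corollary~\ref{cor}, and
\item[(b)] with $O(n+k^4\log^3(2k))$ operations for a futures opening auction, if
limit prices and indices fit into a machine word and the standard word operations
have unit cost.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Feasibility can be tested on the total quantities of the books, so assume that
the market is feasible. We first compute an equilibrium recursively. Let $h=2k$.
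If $n\le h^{11}$, apply Proposition~\ref{prop:eq} directly, at a cost of at most
$\tau=h^{O(1)}$ operations.

Otherwise let $s=\lceil n/h^5\rceil\le2n/h^5$. Starting from the whole books, halve
every block with more than $s$ orders by linear time selection \citep{blum}, until
no such block is left. This takes at most $\lceil5\log h\rceil$ levels and
$O(n\log h)$ operations. It creates at most $2h^5k=h^6$ blocks, whose records are
found by scanning them. Now compute an equilibrium of the coarse market by a
recursive call, and dissolve each open block into single orders. Repeat this until
no block is open, and return the expansion, which is an equilibrium by
Proposition~\ref{prop:closed}.

By Proposition~\ref{prop:hit}, each repetition but the last turns a further
marginal order into a block of its own. Hence there are at most $k+1\le h$
recursive calls, and at most $k^2$ blocks are dissolved. Since $n>h^{11}$ and
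$h\ge2$, the number of orders in each call is at most
\[
3h^6+k^2s\le\frac{3n}{h^5}+\frac{n}{2h^3}\le\frac n{h^2}.
\]
At depth $j$ of the recursion there are thus at most $h^j$ calls, each with at most
$n/h^{2j}$ orders. Outside the base cases, the work sums to
$\sum_jO(h^{-j}n\log h)=O(n\log h)$. Depth $j$ occurs only if $h^{2j}\le n$, so there
are at most $2\sqrt n$ calls. The base cases therefore cost at most
$2\sqrt n\,\tau\le n+\tau^2$.

To obtain a basis, divide each book into at most three blocks, consisting of the
orders with value above, equal to and below $y_e$. Summing the executions of the
inner orders gives an equilibrium of this coarse market without open blocks. Apply
Proposition~\ref{prop:basis} and expand by one scan. This adds $O(n+k^4)$
operations.

(b) We use the splitting lemma of \citet{han}: $N$ distinct word-size integers can
be divided deterministically, in $O(N)$ time, into groups of size $O(\sqrt N)$ such
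that each group lies entirely below the next. Encode order $i\in I_e$ by the key
$(e,-c_i,i)$. These keys are distinct and occupy a constant number of words, which
changes the cost only by a constant factor. Split the keys, and then split each
group once more. In $O(n)$ time this gives an array that is sorted except within
consecutive groups of size $O(n^{1/4})$. One pass finds the group of each position,
the total quantity in front of each group, and the sizes of the books.

Now run the algorithm of Corollary~\ref{cor}(a) as if the array were sorted. A
record depends only on the entries and cumulative quantities at two positions.
When a position is needed, we sort its group and compute the cumulative quantities
in it, unless this has been done before. The algorithm reads $O(k^2\log(2n))$
records, so these steps cost
\[
O\bigl(k^2n^{1/4}\log^2(2n)\bigr)=O\bigl(k^4+n^{1/2}\log^4(2n)\bigr)=O(k^4+n).
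\]
The intervals of the compact form are delimited by positions in sorted groups, so
one more pass writes out $x$. The remaining work is $O(K\log(2n))$ with
$K=k^4\log^2(2k)$. Since $\log(n/K)\le n/K$, we have
$K\log(2n)\le n+K\log(2K)=O(n+k^4\log^3(2k))$.
\end{proof}

\subsection{A lower bound}

A counting argument shows that the logarithm in Corollary~\ref{cor}(a) is
necessary. We allow the algorithm to read the record of any block and charge
nothing for computation.

\begin{proposition}\label{prop:lower}
Let $m\ge2$, $m\le q\le m(m-1)$ and $s\ge1$. Consider futures opening auctions with
$m$ contracts, $k=q+2m$ books and $n=qs+2m$ orders. Suppose that an algorithm
accesses the orders only through records and, on every such auction, returns the
book quantities $z_e$ of an optimal solution with probability at least $1/2$. Then
it reads at least
\[
q\log_3(s+1)-1=\Omega\bigl(k\log(2n/k)\bigr)
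\]
records in the worst case.
\end{proposition}

\begin{proof}
For each contract take one buy order and one sell order, both with limit price $0$
and quantity $qs$. Add $q$ swap books with distinct columns, each with $s$ orders
of quantity one. Given $g\in\{0,\dots,s\}^q$, let the $j$-th order of swap book $e$
have the surplus coefficient $s+1-j$ if $j\le g_e$, and $-j$ otherwise. The
singleton orders can balance any execution of the swaps and contribute nothing to
the objective. Every optimal solution therefore has $z_e=g_e$ for all swap books.

As $g$ varies, the record of a fixed block takes at most three values, according
to the signs of the coefficients of its first and last order. Fix the random bits
of the algorithm so that it is correct for at least half of the vectors $g$. If it
reads at most $\rho$ records, it has at most $3^\rho$ different outputs on these
instances. Hence $3^\rho\ge(s+1)^q/2$. The asymptotic form follows from $q\ge k/3$
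and $s\ge n/k$.
\end{proof}

\section{Clearing example}

The following run shows that the coarse prices can move away from the true price,
and that some splits are useless.

\begin{example}
Consider one contract with these two books:
\begin{center}
\begin{tabular}{llrrrrrrrr}
\hline
Buy & limit price & 24 & 23 & 22 & 21 & 20 & 4 & 3 & 2\\
    & quantity    & 1  & 1  & 1  & 1  & 1  & 3 & 2 & 1\\
\hline
Sell & limit price & 5 & 6 & 7 & 8 & 9 & 10 & &\\
     & quantity    & 6 & 1 & 1 & 1 & 2 & 1  & &\\
\hline
\end{tabular}
\end{center}
Five units are traded at price $5$. The marginal orders are the buy order at $20$
and the sell order at $5$. We name blocks by their limit prices.
\begin{enumerate}
\item In the first round, the buy proxy demands $9$ units at $13$ and the sell
proxy offers $5$ units at $7.5$. The coarse price is $7.5$. Both books are open
and are halved.
\item In the second round, the proxy of the buy block $\{20,4,3,2\}$ demands $5$
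units at $11$, and the coarse price rises to $9$. This block and the sell block
$\{8,9,10\}$ are open. Only the first of them contains a marginal order.
\item In the third round, the buy blocks $\{20,4\}$ and $\{3,2\}$ have no proxies.
The coarse market trades $5$ units at price $5$, and no block is open.
\end{enumerate}
\end{example}

\section{Summary}

The hierarchical clearing problem of \citet{mueller} reduces, for every real
constraint matrix, to logarithmically many linear programs whose number of
variables depends only on the number of books. Two facts give this reduction. One
of the blocks that straddle the coarse prices always contains a marginal order,
and periodic merging keeps the coarse market small while losing at most half of
the progress. For the futures opening auction we obtain a strongly polynomial
algorithm with optimal logarithmic dependence on the number of stored orders. For
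unsorted orders with word-size prices, the time is linear up to an additive term
that depends only on the number of books.

The dependence on $k$ is not settled. The algorithm reads $O(k^2\log(2n/k))$
records, and our lower bound is smaller by a factor of $k$.

\end{document}
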